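# A Classification of the Standard Welfare Objectives that Resist Manipulation in k-Coalitional Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An organizer divides agents into $k$ coalitions according to their reported friendships, and each agent wants many friends in her own coalition. Waxman, Kraus and Hazon analyzed the manipulation of three objectives of the organizer. We determine how far their results on resistance to fake edges extend. We consider every *standard* objective, that is, every anonymous and monotone ordering of utility profiles that satisfies weak forms of the transfer principle and of independence of unconcerned agents. An objective is strategyproof if a single, fully informed manipulator can improve neither his worst nor his best optimal partition.

For every $k\ge2$ we find all nontrivial standard objectives that are strategyproof. Against adding edges in directed networks, they form an explicit family of variants of egalitarian welfare. Against adding edges in undirected networks there is exactly one: minimizing the number of agents with no friend in their coalition. Against removing edges there is none. We also show that Nash welfare and leximin can be manipulated in all four settings, however ties are broken.

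## 1 Introduction

A school that forms classes from lists of friends must decide what makes one division better than another. This decision also determines whether a student can profit from submitting a false list.

Waxman et al. [2021] examined three choices: maximizing the total utility (Max-Util), maximizing the minimum utility (Max-Egal), and giving every agent a friend (At-least-1). The last two are strategyproof against a fully informed manipulator who adds edges to a directed network. None of the three is strategyproof if the network is undirected or if he removes edges. An organizer has many other options, however, such as Nash welfare, leximin, or Max-Egal with a secondary criterion. Could one of them do better?

We answer this question for all *standard* objectives, which are defined by three axioms in Section 3. The class contains all the orderings in the textbook framework of inequality-averse, separable welfare, as well as Max-Egal and the ordering behind At-least-1. Table 1 gives the answer.

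| | Directed | Undirected |
|---|---|---|
| **Add** | Strategyproof iff it is some $\mathrm{Egal}(T,S)$ (T1) | Strategyproof iff it is Min-Lonely (T3) |
| **Remove** | Never strategyproof (T4) | Never strategyproof (T4) |

*Table 1: Nontrivial standard objectives, for any fixed $k\ge 2$ and one manipulator with full information. The parentheses refer to theorems.*

In the directed setting, a resistant objective may look at the minimum utility and at the number of agents who receive it, but at nothing else. In the undirected setting, a new objective resists fake edges. We call it Min-Lonely. It minimizes the number of agents with utility 0, so it agrees with At-least-1 whenever the latter is feasible.

Waxman et al. also showed that Max-Egal is weak-proof against adding undirected edges, meaning that the worst and the best outcome cannot be improved together. A standard objective has this property exactly when it depends only on the number of zero utilities and on the smallest positive utility. Every other standard objective admits a strict improvement in this setting (Theorem 2).

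## 2 Related Work

The model and the manipulation types are those of Waxman et al. [2021]. The resistance proofs in Theorems 1 and 2 build on their arguments for Max-Egal. The last step of Theorem 3 uses their idea of making an infeasible instance feasible. Barr et al. [2024] studied the complexity of manipulating the same three objectives.

Waxman et al. [2020] designed two heuristics for Max-Egal. One scores a partition by the minimum utility and the number of agents who receive it, and the other uses leximin. By Theorem 1, the first score is the finest standard objective that resists fake edges in directed networks. Pagano and Schlenga [2026] studied Nash welfare in additively separable hedonic games. Flammini et al. [2017] bounded the welfare attainable by strategyproof mechanisms in such games.

Classifications of welfare functions are known in other models. Yuen and Suksompong [2023] singled out Nash welfare by a fairness property in the allocation of goods. Lackner and Skowron [2018] and Botan [2021] studied the manipulation of classes of committee rules, and Botan distinguished reporting a subset from reporting a superset. In our setting the agents themselves are divided, so the competing utility profiles cannot be chosen freely. We know of no earlier classification for $k$-coalitional games.

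## 3 Definitions

Fix $k\ge2$. A *social network* $G$ is a directed or undirected graph without loops on $n\ge k$ agents. The friends of an agent are her (out-)neighbours. A *coalition structure* (CS) is a partition of the agents into exactly $k$ nonempty coalitions. The utility $u(a,P)$ is the number of friends that $a$ has, according to $G$, in her coalition in $P$. In a directed network, a clique has edges in both directions.

A *profile* is a finite multiset of nonnegative integers. We write $(x,y)$ for a union of profiles and $c^r$ for $r$ copies of $c$. The profile of utilities of $P$, computed in a network $H$, is $\pi(P,H)$. An *objective* is a complete and transitive relation $\succeq$ on the profiles of each size, so it is anonymous by definition. The set $O(H)$ of *solutions* consists of the CSs with a best profile in $H$. An objective is *trivial* if all profiles of equal size are equivalent.

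**Definition 1.** An objective is *standard* if it satisfies the following axioms.

- **A1 (monotonicity).** $(x,a+1)\succeq(x,a)$.
- **A2 (transfers).** $(x,a+1,b-1)\succeq(x,a,b)$ whenever $b\ge a+2$.
- **A3 (unconcerned agents).** If $x\succeq y$ then $(x,c)\succeq(y,c)$. If $x\succ y$ and $c$ occurs in $x$, then $(x,c)\succ(y,c)$.

These are weakenings of the usual axioms for social welfare orderings [Moulin, 2003]. They hold for Max-Util, Max-Egal, leximin, Nash welfare, and $\sum_i f(x_i)$ for every nondecreasing concave $f$.

A manipulator $m$ of type $m^+$ adds edges at $m$, and one of type $m^-$ removes such edges. In a directed network he controls only his outgoing edges. The reported network is $G^m$, and $u(m,P)$ always denotes his true utility. Let $LB(H)$ and $UB(H)$ be the minimum and maximum of $u(m,P)$ over $P\in O(H)$.

**Definition 2** [Waxman et al., 2021]. A manipulation is an *LB-improvement* if $LB(G^m)>LB(G)$, and a *UB-improvement* if $UB(G^m)>UB(G)$. It is a *weak-improvement* if it is both, and a *strict-improvement* if $LB(G^m)>UB(G)$. An objective is *LB-proof* if no network admits an LB-improvement, and similarly for the other types. It is *strategyproof* if it is LB-proof and UB-proof.

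**Definition 3.** Let $T\in\{0,1,\dots,\infty\}$, and let $S$ be a set of nonnegative integers smaller than $T$. The objective $\mathrm{Egal}(T,S)$ prefers a larger value of $\mu(x)=\min(T,\min_i x_i)$. If two profiles have the same value $c$ and $c\in S$, it prefers fewer entries equal to $c$. It breaks no other ties.

These objectives are standard. Max-Egal is $\mathrm{Egal}(\infty,\emptyset)$, and the trivial objective is $\mathrm{Egal}(0,\emptyset)$. An agent with utility 0 is *lonely*, and *Min-Lonely* is $\mathrm{Egal}(1,\{0\})$.

The ordering behind At-least-1 is $\mathrm{Egal}(1,\emptyset)$, with one difference of convention. On an infeasible instance, Waxman et al. give everyone utility 0, whereas the ordering makes every CS a solution. Both versions are strategyproof in the same single setting, but the finer manipulation types differ between them.

## 4 Full Information

The objective is not given explicitly, so each network below is built so that the axioms and a few comparisons determine what happens to $m$. We begin with two tools.

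### 4.1 Consequences of the Axioms

By A3, equivalent subprofiles may be substituted for each other, and $(x,z)\succ(y,z)$ implies $x\succ y$. By A1 and A2, a profile with sum at most $s$ is no better than the profile of the same size with sum $s$ whose entries differ by at most 1. We call this *equalization*.

A level $c\ge1$ is *active* if $(c)\succ(c-1)$. A level $c\ge0$ is *counted* if $(c,c+1)\succ(c,c)$. Every nontrivial standard objective has an active level. If $c$ is counted, then $c+1$ is active.

**Lemma 1.** *Consider a standard objective, and let all entries of $z$ be at least $c$.*

*(a) If $c$ is active, then $(z,c)\succ(z,c-1)$.*

*(b) If $c$ is counted, then $(z,c+1)\succ(z,c)$.*

*(c) If $c$ is not counted, then $(c,b)\sim(c,c)$ for all $b\ge c$. Hence every profile of size $n$ with an entry at most $c$ is $\preceq c^n$.*

*Proof.* We claim that if $(w,a+1)\succ(w,a)$ and $b\ge a+1$, then $(w,b,a+1)\succ(w,b,a)$. Otherwise, with $r=b-a$, applying A1, substitution and A2 in turn gives
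$$(w,(a+1)^{r+1})\preceq(w,b,(a+1)^r)\sim(w,b,a^r)\preceq(w,(a+1)^r,a),$$
which contradicts A3.

For (a), use the claim to append the entries of $z$ to $(c)\succ(c-1)$. For (b), start from $(c,c+1)\succ(c,c)$. Append the entries equal to $c$ by A3 and the larger ones by the claim, and then cancel one $c$.

For (c), suppose that $(c,b)\succ(c,c)$, and let $r=b-c$. By A3, $(c^r,b)\succ c^{r+1}$. But A2 and substitution give $(c^r,b)\preceq(c,(c+1)^r)\sim c^{r+1}$, a contradiction. The last assertion follows by A1 and substitution. ∎

A *clique network of level $c$* has disjoint cliques $K_0,\dots,K_k$ of size $c+1$, with $m\in K_0$. It also has at most $c$ *cross edges*. Each joins $K_0$ to $K_1$ or to $K_2$, and at least one goes to $K_2$. In the directed case, a cross edge may be present in one or both directions.

For $i=1,2$, let $P_i$ be the CS that merges $K_0$ with $K_i$ and keeps the other cliques as coalitions. Its *gain* is the list of positive amounts by which utilities exceed $c$.

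**Lemma 2.** *Suppose that an objective satisfies A1, A2 and the conclusion of Lemma 1(b) for $c$. Then every solution of a clique network of level $c$ is $P_1$ or $P_2$.*

*Proof.* Splitting a clique loses at least $2c$ units of utility, and the cross edges contribute at most $2c$. By equalization, a CS that splits a clique has a profile $\preceq c^n$. Every other CS merges exactly two cliques, and has profile $c^n$ unless it is $P_1$ or $P_2$. The profile of $P_2$ is strictly better than $c^n$. ∎

Under the same hypothesis, a gain is strictly better than another if it is entrywise at least as large and has more entries.

### 4.2 Adding Edges in Directed Networks

Here a fake edge raises only the reported utility of $m$. Under $\mathrm{Egal}(T,S)$ this can promote only a CS in which he is among the worst off. We show that every other standard objective lets him promote a CS that he prefers.

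**Theorem 1.** *For a standard objective and a manipulator $m^+$ over directed networks, the following are equivalent: the objective is LB-proof; it is strategyproof; it equals $\mathrm{Egal}(T,S)$ for some $T$ and $S$.*

*Proof.* Consider $\mathrm{Egal}(T,S)$. Let $P\in O(G)$ and $Q\in O(G^m)$ satisfy $u(m,Q)>u(m,P)$. Then
$$\mu(\pi(Q,G))\le\mu(\pi(P,G))\le u(m,P)<u(m,Q).$$
Raising the entry of $m$ therefore does not change the rank of $\pi(Q,G)$, and so
$$\pi(Q,G^m)\sim\pi(Q,G)\preceq\pi(P,G)\preceq\pi(P,G^m)\preceq\pi(Q,G^m).$$
Thus $Q\in O(G)$ and $P\in O(G^m)$. These two facts exclude UB- and LB-improvements, respectively.

It remains to identify an arbitrary LB-proof standard objective.

**Step 1: if $a\ge1$ and $(c,a+1)\succ(c,a)$, then $(c,a)\succ(c,a-1)$.**

Suppose instead that $(c,a)\sim(c,a-1)$. Take $a+k$ disjoint cliques of size $c+1$, and a further agent $m$ with one edge into each of the first $a$ cliques. Every profile is $\preceq(c^{n-1},a)\sim(c^{n-1},a-1)$. Hence some solution splits no clique and puts $m$ with exactly the first $a-1$ cliques. So $LB(G)\le a-1$.

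Let $m$ add an edge into clique $a+1$. Placing him with the first $a+1$ cliques gives $(c^{n-1},a+1)\succ(c^{n-1},a)$. Every solution now gives him all his reported friends, so $LB(G^m)=a$, a contradiction.

**Step 2: $(b,b+2)\sim(b,b+1)$ for every $b$.**

Let $b$ be the smallest counterexample. There are three cases.

*Case 1: $b\ge1$.* Minimality and Step 1 give $(b-1,a)\sim(b-1,b)$ for all $a\ge b$. Step 1 also gives $(b,b)\succ(b,b-1)$. Hence every profile with an entry below $b$ is $\preceq(b-1,b^{n-1})\prec b^n$.

Take cliques $K_1,\dots,K_k$ of size $b+1$, with $m\in K_1$ and $m'\in K_2$, and two more agents $s,t$. Add the following edges:

- from each of $m,m',t$ to $s$;
- from $s$ to $b$ members of each of $K_1,K_2$;
- from $t$ to $b-1$ members of each of $K_1,K_2$.

The manipulation adds $(m,t)$.

In either network, consider a CS with all utilities at least $b$. No clique is split, since each has a member whose only friends are her $b$ clique-mates. The coalition of $s$ contains a clique, and hence so does that of $t$. Every coalition therefore contains exactly one clique, which forces $t$ to be with $s$. So there are two such CSs: $s$ and $t$ join $K_1$, or they join $K_2$.

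In $G$ both have profile $(b+1,b^{n-1})$, so $LB(G)=b$. In $G^m$ the first improves to $(b+2,b^{n-1})$ and becomes the only solution. Thus $LB(G^m)=b+1$.

In the other two cases $b=0$, so $(0,2)\succ(0,1)$. We use four *core* agents $m,p,q,s$ and $k-2$ isolated agents. Every CS splits the core. We omit the zeros of the isolated agents, as A3 allows. The manipulation adds $(m,q)$.

*Case 2: $b=0$ and $(0,1,2)\succ(0,1,1)$.* The edges are $(m,s),(p,s),(q,s)$. Every profile in $G$ is $\preceq(0,0,1,1)$. This is attained with $m$ alone, so $LB(G)=0$.

In $G^m$ the coalition $\{m,q,s\}$ gives $(0,0,1,2)$. A CS that separates $m$ from $s$ also cuts $(m,q)$ or $(q,s)$, so its profile is $\preceq(0,0,1,1)$. Thus $LB(G^m)=1$.

*Case 3: $b=0$ and $(0,1,2)\sim(0,1,1)$.* The edges are $(m,s),(p,s),(s,m),(s,q),(q,m),(q,s)$. In both networks every directed cycle lies in $\{m,q,s\}$, so no two cycles are disjoint. Every CS therefore has a lonely core agent.

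In $G$ every profile is $\preceq(0,1,2,2)\sim(0,1,1,1)$. The latter is attained with $m$ alone, so $LB(G)=0$. In $G^m$ the coalition $\{m,q,s\}$ gives $(0,2,2,2)$, which is $\succ(0,1,2,2)$ by A3. A CS that separates $m$ from $s$ still has a profile $\preceq(0,1,2,2)$. Thus $LB(G^m)=1$.

Each case contradicts LB-proofness.

**Step 3: identification.**

By Steps 1 and 2, $(c,a)\sim(c,c+1)$ for all $a>c$. So a profile whose minimum $c$ occurs $j$ times is equivalent to $(c^j,(c+1)^{n-j})$.

If $c$ is active, then $(c,c)\succ(c,c-1)$, and Step 1 shows that $1,\dots,c$ are all active. The active levels are therefore the positive integers up to some $T\le\infty$. Let $S$ be the set of counted levels, all of which are smaller than $T$.

Profiles with minimum at least $T$ are equivalent. A profile with minimum $c<T$ is $\preceq(c,(c+1)^{n-1})\prec(c+1)^n$, so it is worse than every profile with a larger minimum. By Lemma 1, the profiles with minimum $c$ are strictly ordered by $j$ if $c\in S$, and are equivalent otherwise. This is $\mathrm{Egal}(T,S)$. ∎

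### 4.3 Adding Edges in Undirected Networks

A fake edge now raises the reported utility of its other endpoint too. We first show that rescuing lonely agents in this way does not help the manipulator. Let $\ell(H)$ be the least possible number of lonely agents in $H$, and let $L(H)$ be the set of CSs that attain it. Note that $\ell(G^m)\le\ell(G)$.

**Lemma 3.** *Let $m^+$ manipulate an undirected network, and let $Q\in L(G^m)$ satisfy $u(m,Q)\ge1$.*

*(a) Some $P\in L(G)$ has $u(m,P)\ge u(m,Q)$.*

*(b) If $\ell(G^m)<\ell(G)$, then $G^m$ has an agent of degree 1, and some $Q^*\in L(G^m)$ satisfies $u(m,Q^*)\le u(m,P)$ for all $P\in L(G)$.*

*Proof.* Let $i(H)$ be the number of isolated agents in $H$, so that $i(H)\le\ell(H)$. Call a coalition *live* if it contains an edge. All fake edges meet $m$, whose coalition contains a true edge. So $Q$ has the same live coalitions in $G$ and $G^m$, say $j$ of them. Each other coalition contains a lonely agent, and hence $k-j\le\ell(G^m)$.

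Any $k$ disjoint nonempty *seeds* can be extended to a CS as follows. While an unplaced agent $v$ has a neighbour, choose such a neighbour $w$ and put $v$ with $w$. If $w$ is also unplaced, put both into any one coalition. Finally, place the remaining isolated agents arbitrarily. Only isolated agents and agents who are lonely in their seed can end up lonely.

(a) From each live coalition take as a seed its members who are not lonely in $G$. Add $k-j$ singleton seeds from the remaining agents, choosing isolated agents first, and extend in $G$. The result $P$ has $u(m,P)\ge u(m,Q)$. Its number of lonely agents is at most
$$\max(i(G),k-j)\le\max(i(G),\ell(G^m))\le\ell(G).\tag{1}$$
Thus $P\in L(G)$.

(b) Equality must hold in (1), so $\ell(G)=i(G)$. Hence $i(G^m)<i(G)$. Some agent $x\neq m$ that is isolated in $G$ therefore has $m$ as her only neighbour in $G^m$.

Take as seeds $\{m,x\}$ and one edge from each of the $j-1$ live coalitions of $Q$ that do not contain $m$. Add $k-j$ singletons, choosing agents isolated in $G^m$ first. There are enough agents, since $Q$ shows that $n\ge k+j$. Extend in $G^m$, choosing $w\ne m$ whenever possible and placing new pairs outside the coalition of $m$.

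The result $Q^*$ has at most $\max(i(G^m),k-j)\le\ell(G^m)$ lonely agents, so $Q^*\in L(G^m)$. By induction on the placements, every coalition-mate of $m$ has $m$ as her only neighbour. Each $P\in L(G)$ leaves only isolated agents lonely, so it keeps every true friend of this kind with $m$. Thus $u(m,Q^*)\le u(m,P)$. ∎

By Lemma 1(c), no positive level is counted exactly when the rank of a profile depends only on its number of zeros and its smallest positive entry.

**Theorem 2.** *Consider a standard objective and a manipulator $m^+$ over undirected networks. If some positive level is counted, the objective is subject to strict-improvement. Otherwise it is weak-proof.*

*Proof.* **Case 1: some $c\ge5$ is counted.** Use a clique network of level $c$. One member of $K_1$ is joined to two members of $K_0\setminus\{m\}$, and $m$ has one friend in $K_2$. The gains of $P_1$ and $P_2$ are $(2,1,1)$ and $(1,1)$, so $P_1$ is the only solution. When $m$ adds two edges to $K_2$, the gain of $P_2$ becomes $(3,1,1,1)$, and $P_2$ is the only solution. His utility rises from $c$ to $c+1$.

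**Case 2: the largest counted level $c$ lies in $\{1,\dots,4\}$.** Let $d=c+1$. The *deficit* of a profile $x$ is $\sum_i\max(d-x_i,0)$.

Suppose that $x$ has deficit at least $j$ and more than $j$ entries that are at most $d$. Then
$$x\preceq(c^j,d^{n-j}).\tag{2}$$
Indeed, the $j$ smallest entries already have deficit at least $j$. Raise the next entry to $d$. Since $d$ is not counted, Lemma 1(c) lets us lower all entries above $d$ to $d$. Equalization now gives (2). By Lemma 1(b), the right side of (2) gets strictly worse as $j$ grows.

The network consists of the following parts:

- a complete bipartite graph $K_{d,d}$, with $m$ and $m'$ on the same side;
- a clique of size $d+1$ with one edge $qq'$ deleted, in which a member $p\notin\{q,q'\}$ is joined to $m$;
- a clique of size $d+1$ with one edge $rr'$ deleted, in which $r$ is joined to $m'$;
- $k-2$ separate cliques of size $d+1$.

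The agents $m,m',p$ have degree $d+1$, the agents $q,q',r'$ have degree $c$, and all others have degree $d$. The manipulation adds $mq$ and $mq'$. In both networks at least seven agents have degree at most $d$, so (2) is available for $j\le4$.

There are $k-1$ components, so every CS cuts an edge. In $G$, cutting only $mp$ gives a profile $\succeq(c^3,d^{n-3})$. Every other edge has an endpoint of degree at most $d$, so cutting it gives deficit at least 4. Hence the only solution cuts $mp$, and $UB(G)=d$.

In $G^m$ only $r'$ has degree below $d$. Cutting only $m'r$ gives a profile $\succeq(c^2,d^{n-2})$. Suppose that a CS cuts a true edge of $m$.

- If this edge is $mp$, then the triangles $mpq$ and $mpq'$ show that both $q$ and $q'$ lose a neighbour.
- Otherwise the edge lies on a cycle $m,s,m',s'$ of $K_{d,d}$. At least two edges of this cycle are cut, and each meets $s$ or $s'$.

Either way the deficit is at least 3, so the CS is not a solution. Thus $LB(G^m)=d+1$.

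**Case 3: no positive level is counted.** Assume that a weak-improvement exists. Choose $P\in O(G)$ with $u(m,P)=LB(G)$, and $Q\in O(G^m)$ with $u(m,Q)>UB(G)$. Then $Q\notin O(G)$ and $P\notin O(G^m)$, so
$$\pi(Q,G^m)\succ\pi(P,G^m)\succeq\pi(P,G).\tag{3}$$

Suppose first that 0 is not counted. Then ranks depend only on the minimum. Let $t$ be the minimum of $\pi(P,G)$. By (3), all entries of $\pi(Q,G^m)$ exceed $t$. Returning to $G$ lowers each utility other than that of $m$ by at most 1, and $u(m,Q)>u(m,P)\ge t$. Hence $Q\in O(G)$, a contradiction.

Now let 0 be counted. By Lemma 1, a profile with $j\ge1$ zeros strictly improves when one zero is raised to 1, and it then becomes equivalent to $(0^{j-1},1^{n-j+1})$. Thus fewer zeros are always better, and $O(H)\subseteq L(H)$ for every $H$. Since $u(m,Q)\ge1$, both $\ell(G)$ and $\ell(G^m)$ are smaller than $n$. We need the following observation.

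(†) *If $\ell(H)<n$ and a CS in $L(H)$ has a lonely agent $v$ with a neighbour $w$, then some agent has utility exactly 1 in it.*

Otherwise, taking one agent out of a coalition makes no other member lonely. If $v$ is not a singleton, move her to $w$. If $v$ is a singleton and $w$ is not, move $w$ to $v$. If both are singletons, merge them and make a non-lonely agent a singleton. Each operation reduces the number of lonely agents, which proves (†).

Suppose that $\ell(G^m)<\ell(G)$, and apply Lemma 3(b). Since $G^m$ has an agent of degree 1, (†) shows that every CS in $L(G^m)$ has smallest positive utility 1. So $O(G^m)=L(G^m)$. This set contains $Q^*$, which contradicts the LB-improvement.

Finally, suppose that $\ell(G^m)=\ell(G)$. Let $t$ be the smallest positive entry of $\pi(P,G)$. By (3), all positive entries of $\pi(Q,G^m)$ exceed $t$. Also $u(m,Q)\ge t$, since either $u(m,P)\ge t$, or $u(m,P)=0$ and then $t=1$ by (†). So $\pi(Q,G)$ has $\ell(G)$ zeros and its other entries are at least $t$. Again $Q\in O(G)$, a contradiction. ∎

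**Theorem 3.** *Min-Lonely is strategyproof against a manipulator $m^+$ over undirected networks. Every other nontrivial standard objective is subject to LB-improvement in this setting.*

*Proof.* Min-Lonely is UB-proof by Lemma 3(a). If $\ell(G^m)=\ell(G)$, then $L(G)\subseteq L(G^m)$ and the lower bound does not rise. If $\ell(G^m)<\ell(G)$, then either $LB(G^m)=0$ or Lemma 3(b) applies. So Min-Lonely is also LB-proof.

Now consider a nontrivial standard objective that is LB-proof. By Theorem 2, level 1 is not counted.

Suppose that some level above 1 is active, and let $t\ge2$ be the smallest. Then $(t-1)\sim(1)$. By Lemma 1(c), every profile with an entry below $t$ is $\preceq1^n$. On the other hand, $t^n\succ(t^{n-1},t-1)\succeq1^n$.

Take two cliques of size $t+1$ that share only $m$, and delete an edge $my$ from the second. Add $k-1$ separate cliques of size $t+1$. Agent $y$ has only $t-1$ friends, so every CS without lonely agents is a solution. One such CS moves the second clique, without $m$, to one of the separate cliques. Thus $LB(G)\le t$.

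After $m$ adds $my$, the partition into components gives everyone at least $t$, so every solution does too. All agents other than $m$ have degree exactly $t$ in $G^m$, so his friends must all be with him. Hence $LB(G^m)=2t-1>t$, a contradiction.

Therefore 1 is the only active level, and all positive utilities are interchangeable. If 0 is counted, Lemma 1(b) shows that the objective is Min-Lonely.

Otherwise, all profiles containing a zero are equivalent and worse than $1^n$. Take $k$ disjoint edges, one of them $mf$, and one isolated agent $x$. Every CS is a solution, so $LB(G)=0$. After $m$ adds $mx$, no solution has a lonely agent, so $f$ must be with $m$. Thus $LB(G^m)=1$, a contradiction. ∎

### 4.4 Removing Edges

Hiding friends makes a CS look worse than it is. Every nontrivial standard objective responds to this at some level.

**Theorem 4.** *Every nontrivial standard objective is subject to LB-improvement by a manipulator $m^-$, over both directed and undirected networks.*

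*Proof.* **Case 1: some active level $c$ is not counted.** Take cliques $K_1,\dots,K_k$ of size $c+1$ and a further agent $m$. His friends are $c$ members of $K_1$ and all members of $K_2$. In the directed version he has no incoming edges.

Some member of $K_1$ has exactly $c$ friends, so every profile is $\preceq c^n$ by Lemma 1(c). Keeping the cliques apart and placing $m$ with $K_1$ is therefore a solution, and $LB(G)\le c$.

Let $m$ remove his edges to $K_1$. There are now $k$ components, and all (out-)degrees are at least $c$. By A1 and Lemma 1(a), a CS with a utility below $c$ is strictly worse than the partition into components.

In the directed version, every solution thus keeps $K_2$ whole and puts $m$ with it. In the undirected version, $K_2\cup\{m\}$ is a component of size $c+2$, which is too small for two parts of size at least $c+1$. In both versions $LB(G^m)=c+1$.

**Case 2: every active level is counted.** The level after a counted level is active, so some $c\ge13$ is counted. Use a clique network of level $c$ with the following 13 cross edges, taken in both directions in the directed version:

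- $m$ is joined to three members of $K_1$, and a fourth member of $K_1$ is joined to four members of $K_0\setminus\{m\}$;
- $m$ is joined to four members of $K_2$, and two more edges join $K_0$ to $K_2$, disjoint from these four and from each other.

The gains of $P_1$ and $P_2$ are $(4,3,1^7)$ and $(4,1^8)$. By A1 and Lemma 2, $P_1$ is a solution, so $LB(G)=c+3$.

Let $m$ remove his three edges to $K_1$. The gain of $P_1$ drops to $(4,1^7)$ in the directed version and to $(4,1^4)$ in the undirected version. Now $P_2$ is the only solution, and $LB(G^m)=c+4$. ∎

### 4.5 Strictly Monotone Objectives

An LB-improvement may depend on ties. For objectives that value every additional friend, ties are not needed, and neither is A3. Call an objective *strictly monotone* if raising one entry of a profile with no zeros always improves it strictly. Examples are Max-Util, Nash welfare, leximin, and generalized Gini welfare with positive weights.

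**Proposition 1.** *A strictly monotone objective that satisfies A1 and A2 is subject to strict-improvement by both $m^+$ and $m^-$, over both directed and undirected networks.*

*Proof.* Lemma 2 applies with $c=13$. For $m^-$, use the network of Case 2 in Theorem 4. Now $P_1$ is the only solution before the manipulation, and $P_2$ is the only one after it.

For $m^+$, join one member of $K_1$ to three members of $K_0\setminus\{m\}$. Join $K_0$ to $K_2$ by two disjoint edges, one of them at $m$. In the directed version these edges go both ways. The gains are $(3,1,1,1)$ and $(1,1,1,1)$, so $P_1$ is the only solution.

Let $m$ add edges to three further members of $K_2$. The gain of $P_2$ becomes $(4,1,1,1)$ in the directed version and $(4,1^6)$ in the undirected version. So $P_2$ is the only solution, and his utility rises from $c$ to $c+1$. ∎

## 5 Discussion

Theorem 1 shows how much Max-Egal can be refined among standard objectives without losing its resistance. The organizer may count the worst-off agents, but she may not continue to the next stage of leximin. This resistance also survives tie-breaking by any fixed order on the CSs. Indeed, the proof shows that a profitable manipulation would put both chosen CSs in both solution sets, and they would then coincide.

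Theorem 3 shows that the manipulation of At-least-1 by fake undirected edges comes from its treatment of infeasible instances. The organizer removes it by leaving as few agents lonely as possible, and no other nontrivial standard objective is strategyproof in that setting.

The transfer axiom cannot be dropped from Theorem 4. Consider the objective that maximizes the largest utility, and then the number of agents who receive it. It satisfies A1 and A3. Let $m^-$ manipulate a directed network, and let $P\in O(G)$ and $Q\in O(G^m)$ satisfy $u(m,Q)>u(m,P)$. Then $m$ is not a best-off agent in $P$, so
$$\pi(Q,G)\preceq\pi(P,G)\sim\pi(P,G^m)\preceq\pi(Q,G^m)\preceq\pi(Q,G).$$
As in Theorem 1, the objective is strategyproof in this setting.

## 6 Conclusions and Future Work

For every $k\ge2$, we have determined which standard objectives are strategyproof against one fully informed manipulator who adds edges, or one who removes them. Our resistance results carry over to manipulators with less information. Our susceptibility results assume full information, and we do not know whether they all hold in the distance-2 model of Waxman et al. [2021]. It also remains open whether the ties of Min-Lonely can be broken so that the resulting single-valued rule resists fake edges in undirected networks.
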